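\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\attn}{\operatorname{attn}}
\newcommand{\pair}[2]{\langle #1,d#2\rangle}

\title{Filterformers Solve Non-Gaussian Filtering Problems\\ on Arbitrary Compact Sets of Paths, with Sharp Complexity Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

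\begin{document}
\maketitle

\begin{abstract}
Horvath, Kratsios, Limmer and Yang showed that an attention-based model, the \emph{Filterformer}, approximates conditionally Gaussian filters uniformly over certain finite-dimensional sets of observation paths. We remove both the Gaussianity and the restriction on the paths. Our guarantee holds on every compact set of continuous paths and in every Wasserstein distance $\cW_p$, $p<\infty$. It covers their systems as well as the classical non-linear filtering problem, with signals that may jump or have long memory. When the coefficients do not depend on the observations, a model of size $O(\eps^{-\max\{d+2,4p\}-\eta})$, for any $\eta>0$, reaches error $\eps$ on an infinite-dimensional set that contains the observed path with any prescribed probability below one. Here $d$ is the dimension of the signal. Measured in bits, this exponent is optimal among all approximation methods once $d\ge 4p-2$. With arbitrary Lipschitz feedback from the observations, the worst-case complexity of conditionally Gaussian filtering on a $\beta$-H\"older ball is instead $\exp(\Theta(\eps^{-1/\beta^2}))$. The main tool is a chaining bound showing that one fixed sample of signal paths, with capped likelihood weights, serves all observation paths at once.
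\end{abstract}

\section{Introduction}

Tracking, data assimilation and finance all call for the conditional law of a hidden signal $X_t\in\R^d$ given the past of an observed process $Y$. In continuous time this law is a measure-valued function of a path. The \emph{robust filtering problem} \cite{Clark,ClarkCrisan} asks for a continuous, non-anticipative map $f$ such that
\begin{equation}\label{eq:goal}
f(t,Y)=\bP(X_t\in\cdot\mid\mathcal F^Y_t)\qquad\text{almost surely.}
\end{equation}
Both the input and the output of $f$ are infinite-dimensional. It is therefore natural to ask \emph{which filters a neural network can approximate, and how large the network has to be}.

Horvath, Kratsios, Limmer and Yang \cite{HKLY} gave a first answer. Their Theorem~1 approximates $f$ in $\cW_p$, $1\le p\le2$, for the conditionally Gaussian systems of Liptser and Shiryaev. The approximation is uniform over a compact set $K$ of paths which is finite, or piecewise linear on a fixed grid, or isometric to a compact Riemannian manifold. They note that it is unknown whether restrictions of this kind are needed. The restrictions matter: if $Y$ is a Brownian motion, it lies in such a set with probability zero.\footnote{These sets have polynomial covering numbers, while a ball of radius $r$ has Wiener measure at most $Ce^{-c/r^2}$.}

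\paragraph{Connections to Earlier Work.}
The closest result known to us remains \cite{HKLY}. In discrete time there are approximation theorems for recurrent networks \cite{BishopBonilla}, for transformers emulating the Kalman filter \cite{GoelBartlett}, and for transformers realizing finite-window predictors of finite-state hidden sources \cite{Akman}. Static conditioning is treated in \cite{HSZ,Tsimpos}, and a deep filter with discrete observations in \cite{Bagmark}. Networks in the Wiener chaos expansion approximate solutions of stochastic PDEs such as the Zakai equation in an averaged sense \cite{NeufeldSchmocker}. Pathwise time discretizations of the filter are studied in \cite{CLO}. We know of no earlier bound of polynomial size that is uniform over a set of continuous-time observations of positive probability, and of no matching lower bound. For general Lipschitz maps on such sets, exponential size is unavoidable \cite{LanthalerStuart}.

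\paragraph{Main Result.}
We study the system
\begin{align}
dX_t&=[a_0(t,Y)+a_1(t,Y)X_t]\,dt+b(t,Y)\,dW_t+dS_t,\qquad X_0=\xi+S_0,\label{eq:X}\\
dY_t&=[A_0(t,Y)+A_1(t,Y)X_t+H_t]\,dt+B(t,Y)\,dW_t.\label{eq:Y}
\end{align}
The coefficients are non-anticipative functionals of the path $Y$. The \emph{forcing} $U=(S,H)$ is an unobserved process, independent of the noise, on which we impose only moment conditions. The choice $U=0$ gives the systems of \cite{HKLY}. Setting $a_0,a_1,b,A_0,A_1,\xi$ to zero and $BB^\top=I$ gives the classical non-linear problem, in which a signal $X=S$ is observed in white noise through a functional $H$ of its past.

Theorem~\ref{thm:main} shows that Filterformers approximate the filter of \eqref{eq:X}--\eqref{eq:Y} on every compact set, with an explicit size bound. The bound is a polynomial term plus the cost of evaluating the coefficients. Theorem~\ref{thm:poly} finds the optimal polynomial exponent when the coefficients do not depend on $Y$ and $d\ge4p-2$. Theorem~\ref{thm:exp} finds the optimal exponential rate for conditionally Gaussian systems with arbitrary Lipschitz feedback. On the sets that carry the observations, feedback is thus the only source of super-polynomial dependence on the accuracy.

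\paragraph{Technical Contributions.}
Several of our ingredients are known. We use the Bayes formula of Kallianpur and Striebel \cite{KS} with Clark's integration by parts \cite{Clark}. Mixing conditionally Gaussian filters over a non-Gaussian input appears in \cite{HaussmannPardoux,Hara,ChenLiu}, and truncated importance weights in \cite{Ionides}. Freezing a Monte Carlo sample into a network is the method of \cite{GHJW}.

The main new estimate is Proposition~\ref{prop:sampling}. It controls the sampling error simultaneously over all times, test functions and observation paths, with no more samples than time steps, apart from those needed to resolve the signal space. To obtain the sharp exponent for $p>1$, we combine it with a multiscale coupling in the manner of \cite{DSS} and a multilevel allocation of samples in the manner of \cite{Giles}.

\subsection{The Filterformer Model}
We keep the three phases of \cite{HKLY}: a path is encoded as a vector, a multi-layer perceptron (MLP) transforms the vector, and the result is decoded as a probability measure. A non-Gaussian target requires a richer decoder, so we allow several Gaussian heads, combined by softmax weights. Under the hypotheses of \cite{HKLY}, our theorem also holds for their unmodified architecture.

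\subsection{Organization of Paper}
Section~\ref{s:setting} gives the assumptions and the formula for the filter. Section~\ref{s:model} defines the model. Section~\ref{s:main} states the theorems and derives the first from two propositions. Section~\ref{s:discussion} lists what remains open, and Section~\ref{s:proofs} contains the remaining proofs.

\section{The Setting}\label{s:setting}

We normalize the time horizon to $1$. Let $\cC=C([0,1],\R^{d_Y})$, $\|y\|_t=\sup_{s\le t}|y_s|$ and $\|y\|=\|y\|_1$. The integer $n\ge2$ is always a power of two, and $t_k=k/n$.

\subsection{Regularity Conditions on the Partially-Observed System}
We are given a solution of \eqref{eq:X}--\eqref{eq:Y}, adapted to a filtration for which $W$ is a Brownian motion in $\R^{d+d_Y}$. The process $U$ is c\`adl\`ag. Its whole path is measurable at time $0$ and independent of $(\xi,Y_0)$. Put $R=BB^\top$ and $D=bB^\top$.

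\begin{assumption}[Regularity Conditions: Coefficients]\label{ass:coef}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $a_1$, $A_1$ and $R^{-1}$ are bounded, and $\E|\xi|^4+\E\int_0^1(|a_0|^4+|b|^4)(t,Y)\,dt<\infty$.
\item For a finite measure $\varkappa$ and a constant $L_B$,
\begin{align*}
|B(t,y)-B(t,\tilde y)|^2&\le \textstyle\int_{[0,t]}|y-\tilde y|^2d\varkappa+L_B|y_t-\tilde y_t|^2,\\
|B(t,y)|^2&\le \textstyle\int_{[0,t]}(1+|y|^2)\,d\varkappa+L_B(1+|y_t|^2).
\end{align*}
\item Given $Y_0$, the law of $\xi$ is $\cN(\mu_0(Y_0),\Sigma_0(Y_0))$, possibly degenerate.
\item Let $\theta(t,y)$ list the entries of $(a_0,a_1,A_0,A_1,bb^\top,D,R^{-1})(t,y)$, $\mu_0(y_0)$ and $\Sigma_0(y_0)$. For each compact $K\subset\cC$ there is an $L$ such that, for $y,\tilde y\in K$,
\[
|\theta(t,y)|\le L,\qquad|\theta(t,y)-\theta(s,y)|\le L|t-s|,\qquad|\theta(t,y)-\theta(t,\tilde y)|\le L\|y-\tilde y\|_t .
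\]
\end{enumerate}
\end{assumption}

These conditions are contained in Assumption~1 of \cite{HKLY}, where we read the global Lipschitz condition in time as holding with a constant that is at least locally uniform in the path. We do not need the non-degeneracy of $\Sigma_0$ or the trace conditions imposed there. We say that the system has \emph{no feedback} if $\theta$ does not depend on $y$.

For a deterministic step function $g=g_0\mathbf 1_{\{0\}}+\sum_kg_k\mathbf 1_{(r_{k-1},r_k]}$, set
\[
\pair gU=g_0\cdot U_0+\sum_kg_k\cdot(U_{r_k}-U_{r_{k-1}}).
\]

\begin{assumption}[Regularity Conditions: Forcing]\label{ass:U}
There is a finite function $\Phi$ such that, for all $q>0$, all $s,t$ and all step functions with $\|g\|\le1$,
\[
\E\exp\big(q\|U\|+q|\pair gU|\big)\le\Phi(q),\qquad\E|U_t-U_s|^2\le\Phi(1)|t-s|.
\]
\end{assumption}

By continuity in $L^2$, the pairing $\pair gU$ extends to uniform limits of step functions, and the bounds persist by Fatou's lemma. The assumption holds for It\^o processes with bounded, arbitrarily path-dependent coefficients and Gaussian or bounded initial values. In particular it holds for $(X,h(X))$ when $X$ is such a process and $h$ has bounded first and second derivatives. It also holds for finite-state Markov chains, and for fractional Brownian motion with Hurst index at least $1/2$, whose increments are non-negatively correlated.

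\subsection{Source Spaces: Arbitrary Compact Subsets of Path Space}
A \emph{modulus} is a non-decreasing function $\omega$ on $[0,1]$ with $\omega(0+)=0$, $\omega(1)=1$ and $\omega(r)\ge r$. It is \emph{diffusive} if $\omega(r)/\sqrt r$ is non-increasing; then $\omega(r)\ge\sqrt r$. We say that $K$ has modulus $\omega$ if, after enlarging $L$,
\[
|y_t-y_s|\le L\,\omega(|t-s|)\qquad\text{for all }y\in K.
\]
Every compact $K$ has a diffusive modulus. Indeed, if $\omega_0$ is the common modulus of continuity given by the Arzel\`a--Ascoli theorem, normalize $r\mapsto\sup_{0<s\le1}(\omega_0(s)+\sqrt s)\min\{1,\sqrt{r/s}\}$.

The main example is the \emph{L\'evy ball}
\[
\cK_L=\{y:\ |y_0|\le L,\ |y_t-y_s|\le L\,\omega_*(|t-s|)\},\qquad\omega_*(r)=\sqrt{r\log(e/r)}.
\]
The process $Y$ is the sum of a pathwise Lipschitz drift and a continuous local martingale with pathwise Lipschitz quadratic variation. A time change and L\'evy's modulus of continuity therefore give $\bP(Y\in\cK_L)\to1$ as $L\to\infty$.

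Below, $C$ and $c$ are positive constants that depend only on $d$, $d_Y$, $L$, $\Phi$ and the exponents $p,\eta,\gamma,\beta$, unless we say otherwise.

\subsection{The Robust Filter}
Fix $y\in\cC$ and suppress the argument $(t,y)$. Define $\Sigma$, $m$ and $\iota$, started from $\Sigma_0(y_0)$, $\mu_0(y_0)$ and $0$, by
\begin{equation}\label{eq:gauss}
\begin{aligned}
\Gamma&=(D+\Sigma A_1^\top)R^{-1},&
\dot\Sigma&=a_1\Sigma+\Sigma a_1^\top+bb^\top-\Gamma(D+\Sigma A_1^\top)^\top,\\
d\iota&=R^{-1}\big(dy-(A_0+A_1m)dt\big),\quad&
dm&=(a_0+a_1m)dt+\Gamma\big(dy-(A_0+A_1m)dt\big).
\end{aligned}
\end{equation}
The integrals against $dy$ are Riemann--Stieltjes integrals of Lipschitz functions. Put $\Xi=a_1-\Gamma A_1$. For a c\`adl\`ag path $u=(u^S,u^H)$ define
\begin{equation}\label{eq:v}
v_t=\int_0^t\big[\Xi(u^S+v)-\Gamma u^H\big]dr,\quad
P_t=u^S_t+v_t,\quad G_t=u^H_t+A_1P_t,\quad
Q_t=\int_0^tG\cdot R^{-1}G\,dr.
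\end{equation}
Finally, let $g^{t,y}=(\lambda,\kappa)$ vanish on $[t,1]$ and solve, for $r\le t$,
\begin{equation}\label{eq:g}
\lambda_r=\int_r^tA_1^\top d\iota+\int_r^t\Xi^\top\lambda\,ds,\qquad
\kappa_r=\iota_t-\iota_r-\int_r^t\Gamma^\top\lambda\,ds .
\end{equation}
With expectations taken over $U$ only, set
\begin{equation}\label{eq:f}
\ell_t=\pair{g^{t,y}}U-\tfrac12Q_t(y,U),\qquad
\nu_{t,y}=\frac{\E[e^{\ell_t}\mathbf 1\{P_t(y,U)\in\cdot\}]}{\E e^{\ell_t}},\qquad
f(t,y)=\nu_{t,y}*\cN(m_t,\Sigma_t).
\end{equation}

\begin{proposition}[Robust Representation]\label{prop:robust}
Under Assumptions~\ref{ass:coef} and~\ref{ass:U}, the map $f$ is non-anticipative, is continuous on $[0,1]\times\cC$ in every $\cW_p$, and satisfies \eqref{eq:goal} for every $t$.
\end{proposition}

For $U=0$ we have $f(t,y)=\cN(m_t,\Sigma_t)$, which is the map approximated in \cite{HKLY}.

\section{The Model: The Multi-Head Filterformer}\label{s:model}

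\subsection{Phase 1 - Encoding via Masked Pathwise Attention}
For a power of two $N$, let
\[
\attn_N(t,y)=\big(t,(y_{t\wedge j/N})_{j=0}^N\big).
\]
This is the pathwise attention of \cite{HKLY}, with constant similarity scores and the identity as positional encoding, applied to the path stopped at $t$. The mask makes the model exactly causal.

\subsection{Phase 2 - MLP Transformation}
We use ReLU MLPs, and their size is the number of non-zero weights and biases. Feedback enters our bounds only through the following quantity.

\begin{definition}[Cost of the Coefficients]
Let $\cost_K(n)$ be the least value of $N$ plus the size of an MLP that maps $\attn_N(t,y)$ to $\big(\attn_n(t,y),\hat\theta_0,\dots,\hat\theta_{n-1}\big)$, where $|\hat\theta_k-\theta(t_k,y)|\le1/n$ whenever $y\in K$ and $t_k\le t$.
\end{definition}

Write $\mathfrak N(K,r)$ for the least cardinality of an $r$-net in $K$.

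\begin{proposition}[Encoding the Coefficients]\label{prop:cost}
Let $K$ be compact with modulus $\omega$. For a small enough constant $c$, let $N$ be the least power of two with $\omega(1/N)\le c/n$.
\begin{enumerate}[label=(\roman*)]
\item Without feedback, $\cost_K(n)\le Cn$.
\item In general, $\cost_K(n)\le C\,\mathfrak N(K,c/n)\,N\log N$.
\item Suppose that $\theta(t,y)=\Psi\big(t,y_0,\int_0^tk(t,s)y_s\,ds\big)$, with $\Psi$ Lipschitz and $k$ a bounded matrix kernel. Then $\cost_K(n)\le CN^C$, where $c$ and $C$ may also depend on $\Psi$ and $k$.
\end{enumerate}
The weights can be taken to be dyadic rationals with $O(\log n)$ bits in (i) and $O(\log N)$ bits otherwise.
\end{proposition}

\subsection{Phase 3 - Decoding via Gaussian Heads}
For a $d\times d$ matrix $V$, let $V_+$ be the nearest symmetric positive semi-definite matrix in the Frobenius norm. The decoder with $M$ heads is
\[
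\operatorname{mix}_M\big(V,(x_i,l_i)_{i\le M}\big)=\sum_{i=1}^M\operatorname{Softmax}(l)_i\;\cN(x_i,V_+).
\]

\subsection{The FF Model}
\begin{definition}[Filterformer]
A Filterformer (FF) is a map $\hat F=\operatorname{mix}_M\circ\hat f\circ\attn_N$, where $\hat f$ is an MLP. Its size is $N+M$ plus the size of $\hat f$. Its error on $K$ is
\[
\operatorname{err}_{p,K}(\hat F)=\sup_{0\le t\le1,\ y\in K}\cW_p\big(f(t,y),\hat F(t,y)\big).
\]
\end{definition}

\section{Main Result}\label{s:main}

Assumptions~\ref{ass:coef} and~\ref{ass:U} are in force, $1\le p<\infty$, and $0<\eta<1$.

\begin{theorem}[FFs Approximate the Filter on Every Compact Set]\label{thm:main}
Let $K\subset\cC$ be any compact set, let $\omega$ be a diffusive modulus for it, and put $\delta=\omega(1/n)$.
\begin{enumerate}[label=(\alph*)]
\item For every $n$ there is a FF with
\[
\operatorname{err}_{p,K}(\hat F)\le C\delta^{(1-\eta)/p},\qquad
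\operatorname{size}(\hat F)\le C\big(\cost_K(n)+n(n+\delta^{-d})\log n\big).
\]
\item If $U=0$, there is a FF with one head, error at most $C\delta$, and size at most $C(\cost_K(n)+n^2\log n)$.
\item Suppose that $U=0$ and that $\Sigma_0(y_0)$ is positive definite on $K$. Then (b) holds for every modulus of $K$, diffusive or not. It also holds for the architecture of \cite{HKLY}, with a decoding dimension independent of $n$. Here $C$ depends also on the least eigenvalue of $\Sigma_0$ on $K$.
\end{enumerate}
\end{theorem}

Since $\delta\to0$, part (c) gives the approximation statement of \cite[Theorem~1]{HKLY} for all compact sets and all finite $p$. The encodings of $[0,1]\times K$ form a compact set and the decoders are continuous. Hence the qualitative statements hold for any activation function whose MLPs are universal.

For lower bounds we count bits, so that they apply to every architecture. We say that a class of systems \emph{requires $k$ bits at accuracy $\eps$ on $K$} if it contains $2^{k}$ systems whose filters are pairwise more than $2\eps$ apart in the distance $\sup_{t,\,y\in K}\cW_1$. No approximant is within $\eps$ of two of them. So any binary encoding of $\eps$-approximants, in any $\cW_p$, uses at least $k-1$ bits for some system of the class.

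\begin{theorem}[Polynomial Complexity without Feedback]\label{thm:poly}
Let $K=\cK_L$ and let $\eps$ be small.
\begin{enumerate}[label=(\alph*)]
\item For every system without feedback there is a FF with $\operatorname{err}_{p,K}(\hat F)\le\eps$ whose size, and whose description length in bits, are at most
\[
C\,\eps^{-\max\{d+2,\,4p\}-\eta}.
\]
\item For a fixed $\theta$ without feedback and a fixed $\Phi$, both depending only on the dimensions, the class of systems obtained by varying $U$ requires $c\,\eps^{-(d+2)}$ bits at accuracy $\eps$ on $K$.
\end{enumerate}
\end{theorem}

The exponent $d+2$ is therefore optimal in $\cW_1$ for $d\ge2$, and in $\cW_2$ for $d\ge6$. With probability at least $\bP(Y\in\cK_L)$, the FF in (a) tracks the true conditional law to within $\eps$ at all times.

\begin{theorem}[Exponential Complexity with Arbitrary Feedback]\label{thm:exp}
Let $0<\beta\le1$, let $K=\{y:y_0=0,\ |y_t-y_s|\le|t-s|^\beta\}$, and let $\eps$ be small. Consider systems with $U=0$ and $\Sigma_0(0)$ positive definite.
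\begin{enumerate}[label=(\alph*)]
\item Each has a FF with $\operatorname{err}_{p,K}(\hat F)\le\eps$ whose size and description length are at most $\exp(C\eps^{-1/\beta^2})$, with $C$ as in Theorem~\ref{thm:main}(c).
\item For $d=d_Y=1$, $\Sigma_0=1$ and an absolute constant $L$, these systems require $\exp(c\,\eps^{-1/\beta^2})$ bits at accuracy $\eps$ on $K$.
\end{enumerate}
\end{theorem}

\begin{table}[ht]
\centering\small
\caption{Complexity estimates at accuracy $\eps$ in $\cW_p$. The last two rows assume $\Sigma_0$ positive definite.}\label{tab}
\medskip
\begin{tabular}{lllll}
\toprule
Forcing & Feedback & Domain & Size & Lower bound (bits)\\
\midrule
any & any & any compact set & finite & \\
any & none & L\'evy ball & $O(\eps^{-\max\{d+2,4p\}-\eta})$ & $c\,\eps^{-d-2}$\\
any & as in Prop.~\ref{prop:cost}(iii) & L\'evy ball & $\eps^{-O(1)}$ & \\
$0$ & any & $\beta$-H\"older ball & $\exp(C\eps^{-1/\beta^2})$ & $\exp(c\,\eps^{-1/\beta^2})$\\
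$0$ & any & piecewise linear, dim.\ $d_K$ & $O(\eps^{-d_K-1}\log\frac1\eps)$ & \\
\bottomrule
\end{tabular}
\end{table}

The rows of Table~\ref{tab} without a lower bound follow from Theorem~\ref{thm:main} and Proposition~\ref{prop:cost}, with $\omega(r)=r$ in the last row. Only that row falls within the scope of \cite{HKLY}. The approximation lemma there bounds the ReLU depth and width each by $O(\eps^{-d_K-1})$, whereas our bound counts all parameters.

\subsection{Proof Overview}
We first replace the expectation in \eqref{eq:f} by an average over fixed paths. We then compute each term of the average with an MLP.

For a path $u$, let $u^n$ be the step path equal to $u_{t_k}$ on $[t_k,t_{k+1})$, and let $\bar u$ be the linear interpolation of $u$ on the same grid. For a positive integer $\Lambda$ and $\rho=e^\Lambda$, put
\begin{gather*}
\pair g{u^n}=g_0\cdot u_0+\sum_{k=1}^ng_{t_k}\cdot(u_{t_k}-u_{t_{k-1}}),\qquad
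P^n_t(y,u)=\bar u^S_t+v_t(y,u^n),\\
\ell^n_t(y,u)=\pair{g^{t,y}}{u^n}-\tfrac12Q_t(y,u^n),\qquad
w_t(y,u)=\mathbf 1\{\|u\|\le\rho\}\exp\big(\ell^n_t(y,u)\wedge\Lambda\big).
\end{gather*}
By Lemma~\ref{lem:bounds} below, $|P^n_t|\le C_0\|u\|$ for a constant $C_0$.

\begin{proposition}[One Sample Serves All Observation Paths]\label{prop:sampling}
Let $K$ have diffusive modulus $\omega$ and put $\delta=\omega(1/n)$. Let $\gamma>0$, $\rho\ge\delta^{-\gamma}$ and $M\ge n$. Let $\cT$ be a set of $1$-Lipschitz functions $\varphi$ on $\R^d$ with $|\varphi(0)|\le1$. Suppose that, for the uniform norm on the ball of radius $C_0\rho$,
\begin{equation}\label{eq:entropy}
\log\mathfrak N(\cT,s)\le C\rho^dM\delta^2/s^2\qquad(\delta\le s\le1).
\end{equation}
Then there are paths $u^1,\dots,u^M$ such that, for all $\varphi\in\cT$, $y\in K$ and $|t-t'|\le1/n$,
\[
\Big|\frac1M\sum_{i=1}^M\varphi\big(P^n_{t'}(y,u^i)\big)\,w_t(y,u^i)-\E\big[\varphi(P_t)e^{\ell_t}\big]\Big|\le C\rho^{d+5}\delta .
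\]
\end{proposition}

\begin{proposition}[An MLP Computes All Heads]\label{prop:net}
Let $K$ have modulus $\omega$ and put $\delta=\omega(1/n)$. Let $\rho\ge1$ satisfy $\rho^2\delta\le c$, and let $\|u^i\|\le\rho$ for $i\le M$. There is an MLP of size at most $C(\cost_K(n)+n(n+M)\log n)$ whose outputs on $\attn_N(t,y)$ satisfy, for all $t$ and $y\in K$,
\[
|\hat\Sigma-\Sigma_t|\le\frac Cn,\quad|\hat m-m_t|\le C\delta,\quad
|\hat P^i-P^n_t(y,u^i)|\le\frac{C\rho}n,\quad|\hat\ell^i-\ell^n_t(y,u^i)|\le C\rho^2\delta .
\]
The part that follows the coefficient network has depth at most $Cn\log n$ and weights with $O(\log n)$ bits.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:bounds}, the normalizer $Z=\E e^{\ell_t}$ is at least $c$, and each moment of $\nu=\nu_{t,y}$ and of $f(t,y)$ is bounded uniformly. A constant output therefore suffices unless $\delta$ is smaller than a constant of our choice, which we now assume.

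Coupling two Gaussians through one standard normal vector gives
\[
\cW_p\big(\cN(m_t,\Sigma_t),\cN(\hat m,\hat\Sigma_+)\big)\le|m_t-\hat m|+C|\Sigma_t^{1/2}-\hat\Sigma_+^{1/2}|.
\]
The matrix square root is $\frac12$-H\"older, and it is Lipschitz on uniformly positive definite matrices. Hence the outputs of Proposition~\ref{prop:net} satisfy
\begin{equation}\label{eq:gausserr}
\cW_p\big(\cN(m_t,\Sigma_t),\cN(\hat m,\hat\Sigma_+)\big)\le C\delta
\end{equation}
if $\omega$ is diffusive, since then $n^{-1/2}\le\delta$. By Lemma~\ref{lem:bounds}, the same holds for any modulus if $\Sigma_0$ is positive definite. This proves (b) and the first claim of (c).

\emph{Part (a).} Take $\gamma=\eta/(d+5+p)$, $\Lambda=\lceil\gamma\log(1/\delta)\rceil$ and $M=\max\{n,\lceil\delta^{-d}\rceil\}$. Let $\cT$ consist of all $1$-Lipschitz functions with $|\varphi(0)|\le1$. Then $\log\mathfrak N(\cT,s)\le C(\rho/s)^d$ by \cite{KT}. This implies \eqref{eq:entropy}: for $d\ge2$ we have $s^{-d}\le\delta^{-d}(\delta/s)^2$, and for $d=1$ we use $M\delta^2\ge1$.

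Take the paths of Proposition~\ref{prop:sampling}, and discard those with $\|u^i\|>\rho$, whose weight is zero. The choice $\varphi=1$ shows that the total weight is positive. Let $\hat\nu$ be the probability measure with atoms $P^n_t(y,u^i)$ and masses proportional to $w_t(y,u^i)$. For $\varphi\in\cT$ we have $|\int\varphi\,d\hat\nu|\le C\rho$. Applying the proposition to $\varphi$ and to $1$, Kantorovich duality gives $\cW_1(\nu,\hat\nu)\le C\rho^{d+6}\delta$.

Let $\tilde\nu$ have atoms $\hat P^i$ and logits $\hat\ell^i\wedge\Lambda$, with the outputs of Proposition~\ref{prop:net}. Its masses differ from those of $\hat\nu$ by at most $C\rho^2\delta$ in total, and its atoms differ by at most $C\rho/n$. So $\cW_1(\nu,\tilde\nu)\le C\rho^{d+6}\delta$ as well. Since $\tilde\nu$ is supported in a ball of radius $C\rho$, an optimal coupling for $\cW_1$ yields
\[
\cW_p^p(\nu,\tilde\nu)\le(C\rho)^{p-1}\cW_1(\nu,\tilde\nu)+C\int_{|x|>\rho}|x|^p\,d\nu\le C\rho^{d+5+p}\delta\le C\delta^{1-\eta}.
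\]
The tail integral is at most $C\delta$ by Markov's inequality with a high moment. Now $\hat F=\tilde\nu*\cN(\hat m,\hat\Sigma_+)$ is a FF with heads at $\hat m+\hat P^i$. As $\cW_p$ is subadditive under convolution, \eqref{eq:gausserr} completes (a).

\emph{The architecture of \cite{HKLY}.} Their decoder projects its input onto a simplex and returns the Gaussian whose mean and covariance are the corresponding convex combination of finitely many fixed pairs. By Lemma~\ref{lem:bounds}, all $(m_t,\Sigma_t)$ lie in a compact subset of the open convex set of pairs with positive definite covariance. Choose a polytope in that open set whose interior contains this compact subset, and triangulate it. Use the vertices as the fixed pairs.

The barycentric coordinates are continuous and piecewise affine on the polytope. They are thus max--min combinations of affine functions \cite{Ovchinnikov}, and a fixed ReLU MLP computes them exactly. For small $\delta$ the symmetrized pair $(\hat m,\hat\Sigma)$ lies in the polytope, and their decoder returns $\cN(\hat m,\hat\Sigma_+)$.

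If their encoder is used without the mask, run the coefficient network at time $1$. In the proof of Proposition~\ref{prop:net}, replace $\Delta y_k$ by $n\Delta\tau_k(y_{t_{k+1}}-y_{t_k})$. This changes a single increment, by at most $C\delta$, so \eqref{eq:gausserr} still holds.
\end{proof}

\section{Discussion and Future Work}\label{s:discussion}
For $d<4p-2$, Theorem~\ref{thm:poly} leaves a gap between the exponents $d+2$ and $4p$, which we have not closed. Our lower bounds count bits; we make no claim about networks with weights of unlimited precision. The constants may grow quickly with the dimensions and the horizon. As in \cite{HKLY}, the theorems assert that good parameters exist and do not address training.

Some restriction on the dynamics is unavoidable. With correlated noise and multidimensional observations, a non-linear filter may have no version that is continuous in the uniform norm \cite{CDFO}. Finding sharp rates for such systems, with rough path inputs, is a natural next problem.

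\section{Proofs}\label{s:proofs}

\subsection{The Robust Filter - Proof of Proposition~\ref{prop:robust}}
We use one elementary estimate repeatedly. If $\Psi$ is $a$-Lipschitz on $[s,t]$ and $x$ is continuous, integration by parts gives
\begin{equation}\label{eq:RS}
\Big|\int_s^t\Psi\,dx-\Psi_s(x_t-x_s)\Big|=\Big|\int_s^t\dot\Psi_r(x_t-x_r)\,dr\Big|\le a(t-s)\sup_{s\le r\le t}|x_t-x_r|.
\end{equation}

\begin{lemma}[A Priori Bounds]\label{lem:bounds}
Let $K$ have modulus $\omega$. The following hold uniformly in $t$ and $y\in K$.
\begin{enumerate}[label=(\roman*)]
\item $\Sigma$, $\Gamma$ and $\Xi$ are bounded by $C$ and $C$-Lipschitz in time, and $\Sigma_t\succeq c\,\lambda_{\min}(\Sigma_0)I$.
\item $m$, $\iota$ and $g^{t,y}$ are bounded by $C$ and have modulus of continuity $C\omega$.
\item $\|v\|\le C\int_0^1|u|\,dr$, and $v$ is $C\|u\|$-Lipschitz.
\item $\int_0^tG(y,u^n)\cdot d\iota=\pair{g^{t,y}}{u^n}$.
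\item $\E e^{\ell_t}\ge c$. For each $q$, the $q$-th moments of $e^{\ell_t}$, $e^{\ell^n_t(y,U)}$ and $\nu_{t,y}$ are bounded by a constant $C_q$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The Riccati equation can be written as
\[
\dot\Sigma=\Xi\Sigma+\Sigma\Xi^\top+(b-\Gamma B)(b-\Gamma B)^\top.
\]
On its interval of existence, therefore, $\Sigma_t\succeq E_t\Sigma_0E_t^\top\succeq0$, where $\dot E=\Xi E$ and $E_0=I$. The term subtracted in \eqref{eq:gauss} is $\Gamma R\Gamma^\top\succeq0$, so $\operatorname{tr}\dot\Sigma\le C(1+\operatorname{tr}\Sigma)$. Thus $\Sigma$ exists on $[0,1]$ and is bounded, and so are $\dot\Sigma$, $\Gamma$, $\Xi$ and $E^{-1}$. This gives (i).

(ii) By \eqref{eq:RS}, integrating a bounded Lipschitz function against a path of modulus $C\omega$ gives a path of modulus $C\omega$. Apply this, Gr\"onwall's inequality and $r\le\omega(r)$ to $m$, $\iota$, $\lambda$ and $\kappa$ in turn.

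(iii) This is Gr\"onwall's inequality for \eqref{eq:v}.

(iv) Write $u$ for $u^n$. Since $v_0=0$ and $\lambda_t=0$, integrating $d(\lambda\cdot v)$ over $[0,t]$ gives
\[
\int_0^tv\cdot A_1^\top d\iota=\int_0^t\lambda\cdot(\Xi u^S-\Gamma u^H)\,dr.
\]
Hence, by \eqref{eq:g},
\[
\int_0^tG\cdot d\iota=\int_0^tu^S\cdot(A_1^\top d\iota+\Xi^\top\lambda\,dr)+\int_0^tu^H\cdot(d\iota-\Gamma^\top\lambda\,dr)=-\int_0^1u\cdot dg^{t,y}.
\]
Summation by parts and $g^{t,y}_1=0$ give the claim.

(v) We have $0\le Q_t\le C\|U\|^2$. Also $\pair g{U^n}=\pair{g^n}U$, where $g^n_0=g_0$ and $g^n=g_{t_k}$ on $(t_{k-1},t_k]$. The bounds on $e^{\ell_t}$ and $e^{\ell^n_t}$ now follow from (ii) and Assumption~\ref{ass:U}. Jensen's inequality gives $\E e^{\ell_t}\ge e^{\E\ell_t}\ge c$. The bound on $\nu_{t,y}$ follows from $|P_t|\le C\|U\|$ and the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:robust}]
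Formula \eqref{eq:f} is non-anticipative. The proof of Theorem~\ref{thm:main} uses only this formula, and shows that $f$ is a uniform limit of continuous maps on each compact set. As $[0,1]\times\cC$ is a metric space, $f$ is continuous. It remains to prove \eqref{eq:goal}.

\emph{Step 1: Conditioning on the forcing.} We use the theorem of Liptser and Shiryaev \cite[Theorems~12.6 and~12.7]{LS}. It states that if $U=0$, conditions (i)--(iii) of Assumption~\ref{ass:coef} hold, and the coefficients are square integrable in time along each path, then the filter is $\cN(m_t,\Sigma_t)$, with \eqref{eq:gauss} read in the It\^o sense. It\^o and Stieltjes integrals agree for adapted integrands of finite variation.

For almost every $u$, conditionally on $U=u$, the pair $(X-u^S,Y)$ is such a system, with $a_0+a_1u^S$ and $A_0+A_1u^S+u^H$ in place of $a_0$ and $A_0$. The Riccati equation is unchanged. Subtracting the two equations for the mean gives the equation for $v$ in \eqref{eq:v}. Therefore
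\begin{equation}\label{eq:cond}
\bP(X_t\in\cdot\mid U,\mathcal F^Y_t)=\cN\big(m_t+P_t(Y,U),\Sigma_t\big).
\end{equation}

\emph{Step 2: The likelihood.} Given $U=u$, the innovation representation is $dY=A^u\,dt+R^{1/2}d\bar W$, where $A^u=A_0+A_1m+G(Y,u)$ and $\bar W$ is a Brownian motion. The matrix $R^{1/2}$ inherits Assumption~\ref{ass:coef}(ii), because $B\mapsto(BB^\top)^{1/2}$ is Lipschitz in the Frobenius norm \cite{ArakiYamagami}. Let $\bQ$ be the law of the unique solution of $dY=R^{1/2}d\bar W$ with the given initial law.

The drift $A^u$ is bounded along every continuous path. By the likelihood formula for processes of diffusion type \cite[Section~7.6]{LS}, the conditional law of $Y$ on $[0,t]$ therefore has $\bQ$-density
\[
\exp\Big(\int_0^tA^u\cdot R^{-1}dY-\frac12\int_0^tA^u\cdot R^{-1}A^u\,dr\Big)
=\mathcal L_t(Y)\exp\Big(\int_0^tG\cdot d\iota-\frac12Q_t\Big).
\]
The integrals are It\^o integrals, and $\mathcal L_t>0$ does not depend on $u$.

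\emph{Step 3: The pathwise form.} Work under $\operatorname{Law}(U)\otimes\bQ$. Along each path, $G(Y,U^n)\to G(Y,U)$ boundedly and at almost every time. So $\int_0^tG(Y,U^n)\cdot d\iota\to\int_0^tG(Y,U)\cdot d\iota$ in probability, and almost surely along a subsequence. By Lemma~\ref{lem:bounds}(iv), the left side equals $\pair{g^{t,Y}}{U^n}$. For each fixed $y$ this converges to $\pair{g^{t,y}}U$ in $L^2$. Hence, for $\bQ$-almost every $y$, the last exponent in Step~2 equals $\ell_t$ almost surely. Bayes' formula and \eqref{eq:cond} give \eqref{eq:goal}.
\end{proof}

\subsection{Encoding the Coefficients - Proof of Proposition~\ref{prop:cost}}
ReLU networks compute the identity, absolute values, maxima and minima exactly.

(i) Store rounded values of $\theta(t_k)$ as biases.

(ii) Let $(y^j)$ be a minimal $c/n$-net of $K$, and put
\[
\Delta_{jk}=\max_{l/N\le t_k}|y_{l/N}-y^j_{l/N}|_\infty .
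\]
For $t_k\le t$ this is a function of $\attn_N(t,y)$, and
\[
\Delta_{jk}\le\|y-y^j\|_{t_k}\le\sqrt{d_Y}\,\Delta_{jk}+2Lc/n.
\]
With $L'=\lceil L\sqrt{d_Y}\rceil$, apply McShane's extension formula in each coordinate:
\[
\hat\theta_k=\min_j\{\theta(t_k,y^j)+L'\Delta_{jk}\}.
\]
Each term is at least $\theta(t_k,y)-2L^2c/n$. The term of a nearest net point is at most $\theta(t_k,y)+(L+L')c/n$. For small $c$ the error is below $1/(2n)$, which leaves room to round the constants.

For each $j$, all running maxima $\Delta_{jk}$ are obtained by doubling, in $O(\log N)$ layers of size $O(N)$. The minima are taken along binary trees of total size $O(n\,\mathfrak N(K,c/n))$. Carrying $\attn_n$ through these layers stays within the stated bound.

(iii) Replace $y$ in the integral by its step interpolation on the grid of mesh $1/N$. This is one linear layer, and its error is $O(c/n)$. Then apply the same minimum formula to $\Psi(t_k,\cdot)$, on a $c/n$-net of a bounded finite-dimensional set. \qed

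\subsection{Uniform Sampling - Proof of Proposition~\ref{prop:sampling}}
For an index $\alpha=(\varphi,t,t',y)$ as in the statement, put $\psi_\alpha(u)=\varphi(P^n_{t'}(y,u))\,w_t(y,u)$. Recall that $n\delta^2\ge1$.

\emph{Step 1: The bias.} Let $I=\int_0^1|U-U^n|\,dr$. Assumption~\ref{ass:U} gives $\|I\|_{L^2}\le Cn^{-1/2}\le C\delta$. The point $\bar S_{t'}$ is a convex combination of values of $S$ at times within $2/n$ of $t$. Together with Lemma~\ref{lem:bounds}(iii), this gives $\|P_t-P^n_{t'}\|_{L^2}\le C\delta$.

With $g=g^{t,y}$ and $g^n$ as in the proof of Lemma~\ref{lem:bounds}(v), we have $\|g-g^n\|\le C\delta$ and
\[
|\ell_t-\ell^n_t|\le|\pair{g-g^n}U|+C\|U\|\,I.
\]
Hence $\|\ell_t-\ell^n_t\|_{L^{3/2}}\le C\delta$. Moreover,
\[
|\varphi(P_t)e^{\ell_t}-\varphi(P^n_{t'})e^{\ell^n_t}|\le|P_t-P^n_{t'}|e^{\ell_t}+(1+C_0\|U\|)(e^{\ell_t}+e^{\ell^n_t})|\ell_t-\ell^n_t|.
\]
By H\"older's inequality and Lemma~\ref{lem:bounds}(v), the right side has mean at most $C\delta$.

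The weights $e^{\ell^n_t}$ and $w_t$ differ only if $\|U\|>\rho$ or $e^{\ell^n_t}>\rho$. This event has probability at most $C\rho^{-2/\gamma}\le C\delta^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:bias}
\big|\E\psi_\alpha(U)-\E[\varphi(P_t)e^{\ell_t}]\big|\le C\delta .
\end{equation}

\emph{Step 2: Increments.} The function $\psi_\alpha$ depends on $y$ only through $g^{t,y}$ and the Lipschitz path $\vartheta^y=(\Xi,\Gamma,A_1,R^{-1})$. Define the pseudo-metric
\[
\mathsf d(\alpha,\tilde\alpha)=\sup_{|x|\le C_0\rho}|\varphi(x)-\tilde\varphi(x)|+|t-\tilde t|+n|t'-\tilde t'|+\|g^{t,y}-g^{\tilde t,\tilde y}\|+\|\vartheta^y-\vartheta^{\tilde y}\|.
\]
Let $\|u\|\le\rho$. By Gr\"onwall's inequality, passing from $\alpha$ to $\tilde\alpha$ changes $P^n$ by at most $C\rho\,\mathsf d$ and $Q$ by at most $C\rho^2\mathsf d$. The function $x\mapsto e^{x\wedge\Lambda}$ is bounded by $\rho$ and is $\rho$-Lipschitz. Thus, for every $u$,
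\begin{equation}\label{eq:incr}
|\psi_\alpha(u)|\le C\rho^2,\qquad
|\psi_\alpha(u)-\psi_{\tilde\alpha}(u)|\le C\rho^4\Big(\mathsf d(\alpha,\tilde\alpha)+\big|\pair{g^{t,y}-g^{\tilde t,\tilde y}}{u^n}\big|\Big).
\end{equation}
By Assumption~\ref{ass:U}, the sub-exponential norm of $\psi_\alpha(U)-\psi_{\tilde\alpha}(U)$ is at most $C\rho^4\mathsf d(\alpha,\tilde\alpha)$.

\emph{Step 3: Entropy.} Let $\delta\le s\le1$. We claim that the index set has a $Cs$-net whose cardinality has logarithm at most $C\rho^dM\delta^2/s^2$. It suffices to cover each component separately.
\begin{itemize}
\item For $\varphi$, this is \eqref{eq:entropy}.
\item For $g$, take a time grid of mesh $r=s^2/(n\delta^2)\in[1/n,1]$. Since $\omega$ is diffusive, $\omega(r)\le\sqrt{nr}\,\delta=s$. Round the grid values of $g$ to multiples of $s$. There are $(C/s)^{d+d_Y}$ choices for the first value and at most $C$ for each later one. The logarithm of the count is at most $Cn\delta^2/s^2$.
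\item For $\vartheta$, the same argument with mesh $s$ gives $C/s$.
\item For $(t,t')$ we get $C\log(2n/s)$, and $\log n\le n\delta^2+2\log(1/\delta)\le C\rho M\delta^2$.
\end{itemize}

\emph{Step 4: Chaining.} Let $U^1,\dots,U^M$ be independent copies of $U$, and put
\[
\mathcal E_\alpha=\frac1M\sum_i\psi_\alpha(U^i)-\E\psi_\alpha(U).
\]
We use a standard consequence of Bernstein's inequality \cite[Theorem~2.8.1]{Vershynin}. Consider $k$ averages, each of $M$ independent centred variables of sub-exponential norm at most $a$. The expected maximum of their absolute values is at most $Ca(\sqrt x+x)$, where $x=\log(2k)/M$.

Let $s_j=2^{-j}$ for $0\le j\le J$, where $s_J\in[\delta,2\delta)$. Let $\alpha_j$ be a nearest point to $\alpha$ in the net at scale $s_j$. By Steps 2 and 3, for $1\le j\le J$,
\[
\E\max_\alpha|\mathcal E_{\alpha_j}-\mathcal E_{\alpha_{j-1}}|\le C\rho^4s_j\cdot\rho^d\Big(\frac\delta{s_j}+\frac{\delta^2}{s_j^2}\Big)\le C\rho^{d+4}\delta .
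\]
The same bound holds for $\E\max_\alpha|\mathcal E_{\alpha_0}|$. There are $J+1\le C\rho$ such terms.

It remains to bound $\mathcal E_\alpha-\mathcal E_{\alpha_J}$. The map $g\mapsto\sum_i|\pair g{(U^i)^n}|$ is convex in the grid values of $g$, so its maximum over a cube is attained at a vertex. By \eqref{eq:incr},
\[
\sup_\alpha|\mathcal E_\alpha-\mathcal E_{\alpha_J}|\le C\rho^4\delta\,(1+\Theta),\qquad
\Theta=\max_\sigma\frac1M\sum_i|\pair\sigma{(U^i)^n}|,
\]
where $\sigma$ runs over the $2^{(d+d_Y)(n+1)}$ choices of grid values with entries $\pm1$. Jensen's inequality, a union bound and independence give
\[
e^{M\E\Theta}\le\E e^{M\Theta}\le2^{(d+d_Y)(n+1)}\,\Phi\big(\sqrt{d+d_Y}\big)^M.
\]
As $M\ge n$, we get $\E\Theta\le C$.

So $\sup_\alpha|\mathcal E_\alpha|$ is dominated by a random variable of mean at most $C\rho^{d+5}\delta$. Choose a realization at which that variable does not exceed its mean, and add \eqref{eq:bias}. \qed

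\subsection{Computing the Heads - Proof of Proposition~\ref{prop:net}}
Put $h=1/n$, $\tau_k=t\wedge t_k$, $\Delta\tau_k=\tau_{k+1}-\tau_k$ and $\Delta y_k=y_{\tau_{k+1}}-y_{\tau_k}$. These are exact ReLU functions of $\attn_n(t,y)$. Note that $h\le\delta$, $|\Delta y_k|\le L\delta$ and $\rho^2\le n$.

\emph{Step 1: One-step expansions.} Fix $u=u^i$. Let a subscript $k$ on $\Sigma,m,v,\ell^n$ denote the value at $\tau_k$, with $v$ driven by $u^n$. On $[t_k,t_{k+1})$, the functions $v$ and $G$ are bounded by $C\rho$ and are $C\rho$-Lipschitz. Lemma~\ref{lem:bounds} and \eqref{eq:RS} give
\begin{align*}
\Sigma_{k+1}-\Sigma_k&=\big[a_1\Sigma+\Sigma a_1^\top+bb^\top-\Gamma(D+\Sigma A_1^\top)^\top\big]\Delta\tau_k+O(h^2),\\
m_{k+1}-m_k&=(a_0+a_1m)\Delta\tau_k+\Gamma\big(\Delta y_k-(A_0+A_1m)\Delta\tau_k\big)+O(h\delta),\\
v_{k+1}-v_k&=\big[\Xi(u^S+v)-\Gamma u^H\big]\Delta\tau_k+O(\rho h^2),\\
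\ell^n_{k+1}-\ell^n_k&=G\cdot R^{-1}\big(\Delta y_k-(A_0+A_1m+\tfrac12G)\Delta\tau_k\big)+O(\rho^2h\delta).
\end{align*}
The right sides are evaluated at $t_k$. Their main terms are fixed polynomials in
\[
\big(\theta(t_k,y),\ \Delta\tau_k,\ \Delta y_k,\ u_{t_k},\ \Sigma_k,\ m_k,\ v_k\big).
\]
When $t_k\ge t$ they vanish, whatever value is substituted for $\theta$.

\emph{Step 2: The network.} Compute the $\hat\theta_k$ and clip their entries to $[-\lceil L\rceil,\lceil L\rceil]$. Round the $u^i_{t_k}$ to multiples of $h^3$ and store them as biases. Start from the initial values contained in $\hat\theta_0$, with $v=0$ and $\ell^n=0$. Run the four recursions without their remainders, replacing each polynomial by a network that is accurate to $h^2$ on inputs bounded by $Cn$ (Lemma~\ref{lem:arith}).

This gives $n$ blocks of depth $O(\log n)$. Each layer serves the $M$ paths in parallel and carries $O(n+M)$ numbers forward, so it has size $O(n+M)$. Finally,
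\[
\bar u^S_t=u^S_0+\sum_kn\Delta\tau_k\,(u^S_{t_{k+1}}-u^S_{t_k})
\]
is linear in $(\Delta\tau_k)$, and costs $O(nM)$ weights for all paths together. The claims on size, depth and bits follow.

\emph{Step 3: Error propagation.} Let $e^\Sigma_k,e^m_k,e^v_k,e^\ell_k$ be the errors after $k$ blocks. They are at most $h$ for $k=0$. As long as the first three are at most $1$,
\begin{align*}
e^\Sigma_{k+1}&\le(1+Ch)e^\Sigma_k+Ch^2,&
e^m_{k+1}&\le(1+Ch)e^m_k+C\delta(e^\Sigma_k+h),\\
e^v_{k+1}&\le(1+Ch)e^v_k+C\rho h(e^\Sigma_k+h),&
e^\ell_{k+1}&\le e^\ell_k+C\rho\delta(e^v_k+\rho h)+C\rho h\,e^m_k .
\end{align*}
The discrete Gr\"onwall inequality gives, in turn, $e^\Sigma_k\le Ch$, $e^m_k\le C\delta$, $e^v_k\le C\rho h$ and $e^\ell_k\le C\rho^2\delta$. These bounds are below $1$ when $\rho^2\delta\le c$, so by induction they hold up to $k=n$. Since $\tau_n=t$, the proof is complete. \qed

\subsection{Complexity without Feedback - Proof of Theorem~\ref{thm:poly}}

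\subsubsection{The Upper Bound}
Moving mass $(\eps/r)^p$ over a distance $r$ costs $\eps$ in $\cW_p$. We therefore estimate the masses of $\nu_{t,y}$ at each spatial scale $r$ to accuracy about $(\eps/r)^p$, with a separate sample for each scale.

Let $\eps$ be a small negative power of two, and let $r$ range over $1,\frac12,\dots,\eps$. Fix $0<\gamma<1/(4p)$, and put $\Lambda=\lceil\gamma p\log(1/\eps)\rceil+1$ and $\rho=e^\Lambda$. Any fixed power of $\log(1/\eps)$ is at most $C\rho$.

\emph{Step 1: Masses at scale $r$.} Let $\pi$ be the projection onto the cube $[-\lceil\rho\rceil,\lceil\rho\rceil]^d$, and let $\mathbb G_r$ be the set of points of $r\mathbb Z^d$ in this cube. The functions
\[
\chi_{r,x}(z)=\prod_{l=1}^d(1-|z_l-x_l|/r)_+,\qquad x\in\mathbb G_r,
\]
form a partition of unity on the cube. There they satisfy
\begin{equation}\label{eq:refine}
\chi_{2r,x'}=\sum_{x\in\mathbb G_r}\chi_{2r,x'}(x)\,\chi_{r,x}.
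\end{equation}
Put $a^r(x)=\E[\chi_{r,x}(\pi P_t)e^{\ell_t}]$. The total mass of $a^r$ is $Z=\E e^{\ell_t}\ge c$. The moment bounds of Lemma~\ref{lem:bounds} show that the projection $\pi$ costs at most $C\eps$ in $\cW_p$. Hence
\begin{equation}\label{eq:finest}
\cW_p(\nu_{t,y},a^\eps/Z)\le C\eps .
\end{equation}

\emph{Step 2: Estimating the masses.} Let $n_r$ be the least power of two such that $\delta_r=\omega_*(1/n_r)\le r(\eps/r)^p$. Then
\[
\delta_r\ge r(\eps/r)^p/\sqrt2,\qquad n_r\le C\delta_r^{-2}\log(1/\eps),\qquad\rho\ge\delta_r^{-\gamma},\qquad\rho^2\delta_r\le c.
\]
Put $M_r=\max\{n_r,\lceil r^{2-d}\delta_r^{-2}\rceil\}$ and
\[
\cT_r=\Big\{\frac r{2\sqrt d}\sum_{x\in\mathbb G_r}\sigma_x\,\chi_{r,x}\circ\pi:\ \sigma_x=\pm1\Big\}.
\]
These functions are $1$-Lipschitz and bounded by $r/2$. For $s\ge r$, a single function is an $s$-net. For $s<r$,
\[
\log\#\cT_r\le C(\rho/r)^d\le C\rho^dM_r\delta_r^2/s^2.
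\]
So Proposition~\ref{prop:sampling} provides paths $u^i$, $i\le M_r$. With $n=n_r$, define
\[
\hat a^r(x)=\frac1{M_r}\sum_{i}\sum_{k=0}^{n}(1-n|t-t_k|)_+\;w_t(y,u^i)\;\chi_{r,x}\big(\pi P^n_{t_k}(y,u^i)\big).
\]
This is a convex combination over times $t_k$ within $1/n$ of $t$. Maximizing over the signs $\sigma_x$ gives
\begin{equation}\label{eq:mass}
\|a^r-\hat a^r\|_{\ell^1}\le C\rho^{d+5}\delta_r/r\le C\rho^{d+5}(\eps/r)^p .
\end{equation}

Without feedback, $\Xi$ and $\Gamma$ do not depend on $y$, and neither does $P^n_{t_k}$. The values of $\chi_{r,x}$ in the sum are thus constants, and at most $2^d$ of them are non-zero for each pair $(i,k)$. By Proposition~\ref{prop:net} and Lemma~\ref{lem:arith}, a network of size $C\rho\,(n_rM_r+\#\mathbb G_r)$ computes $\hat a^r$ up to an $\ell^1$ error of $C\rho^3\delta_r$. We raise each computed entry to at least $\eps^{p+d}$, and from now on write $\hat a^r$ for the result. It is strictly positive and still satisfies \eqref{eq:mass}.

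\emph{Step 3: Joining the scales.} Consider a Markov chain that visits $\mathbb G_1,\mathbb G_{1/2},\dots,\mathbb G_\eps$ in this order. It starts from $a^1/Z$. From $x'\in\mathbb G_{2r}$ it moves to $x\in\mathbb G_r$ with probability proportional to $\chi_{2r,x'}(x)\,a^r(x)$. By \eqref{eq:refine}, the normalizing constant is $a^{2r}(x')$, so the law at scale $r$ is $a^r/Z$. Define a second chain in the same way from the $\hat a^r$, normalizing its initial law and each transition. Let $\tilde\nu$ be its final law.

Couple the two chains maximally for as long as they agree. Non-zero vectors $z,\hat z\ge0$ satisfy
\[
\|z\|_{\ell^1}\Big\|\frac z{\|z\|_{\ell^1}}-\frac{\hat z}{\|\hat z\|_{\ell^1}}\Big\|_{\ell^1}\le2\|z-\hat z\|_{\ell^1}.
\]
Apply this to the transitions from each $x'$, and sum using $\sum_{x'}\chi_{2r,x'}(x)=1$. The chains first differ at scale $r$ with probability at most $\|a^r-\hat a^r\|_{\ell^1}/Z$; this includes the case $r=1$. A step into $\mathbb G_r$ moves each coordinate by at most $r$. So, on that event, the final positions are within $Cr$ of each other if $r<1$, and within $C\rho$ if $r=1$. By \eqref{eq:mass},
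\begin{equation}\label{eq:join}
\cW_p^p(a^\eps/Z,\tilde\nu)\le C\sum_r(\rho r)^p\rho^{d+5}(\eps/r)^p\le C\rho^{d+6+p}\eps^p .
\end{equation}

\emph{Step 4: Assembling the FF.} The masses of $\tilde\nu$ are obtained from the $\hat a^r$ by $C(\rho/\eps)^d$ sums, products and reciprocals, arranged in $O(\log(1/\eps))$ stages. All denominators are at least $\eps^{p+d}$. Multiplication by a stochastic matrix does not increase $\ell^1$ errors. By Lemma~\ref{lem:arith}, with accuracy a large fixed power of $\eps$, we can compute these masses, floor them at such a power, and take logarithms. The softmax of the result is within $\eps^{2p}$ of $\tilde\nu$ in $\ell^1$, and this part has size $C\rho^{d+1}\eps^{-d}$.

Place a head at $\hat m+x$ for each $x\in\mathbb G_\eps$, taking $(\hat m,\hat\Sigma)$ from the network at scale $\eps$. By \eqref{eq:gausserr}, \eqref{eq:finest} and \eqref{eq:join}, the resulting FF has error at most $C\rho^{d+7}\eps$.

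\emph{Step 5: Counting parameters.} Use the encoder with $N=\max_rn_r$. The networks of Step~2 have different depths. We delay their starts so that they finish together. Carrying the inputs meanwhile costs $CN^2\log N\le C\rho\,\eps^{-4p}$. Next,
\[
n_rM_r\le C\rho\max\big\{\delta_r^{-4},\ r^{2-d}\delta_r^{-4}\big\}\le C\rho\max\big\{\eps^{-4p},\ r^{-d-2}(r/\eps)^{4p}\big\}.
\]
The last expression is monotone in $r$. It equals $\eps^{-d-2}$ at $r=\eps$ and $\eps^{-4p}$ at $r=1$. The total size is therefore at most $C\rho^{d+3}\eps^{-\max\{d+2,4p\}}$.

The constants in Step~2 may be rounded to a large fixed power of $\eps$. Each weight, together with its position, is then described by a number of bits polynomial in $\log(1/\eps)$. Since $\rho\le e^2\eps^{-\gamma p}$, taking $\gamma$ small and renaming $\eps$ proves (a).

\subsubsection{The Lower Bound}
Let $a_0,a_1,A_0,A_1,b,\xi,Y_0$ and $H$ vanish, and let $B=(0,I)$. Then $f(t,y)$ is the law of $S_t$.

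Put $q=\lfloor1/(25\eps)\rfloor$ and $r=1/(3q)$. Let $(x_j)$ enumerate $q^{-1}\{1,\dots,q\}^d$. For $k\le q^2$, let $T_k$ be the symmetric tent function of height $1$ on $[(k-1)/q^2,k/q^2]$. For $\sigma\in\{0,1\}^{q^d\times q^2}$ define
\[
S^\sigma_t=x_J+r\sum_k\sigma_{Jk}\,\zeta_k\,T_k(t)\,e_1 .
\]
Here $J$ is a uniform index, the $\zeta_k$ are independent signs, independent of $J$, and $e_1$ is a coordinate vector.

These processes are uniformly bounded, and
\[
|S^\sigma_t-S^\sigma_s|\le2r\min\{1,q^2|t-s|\}\le\sqrt{|t-s|}.
\]
Given $J$ and $\|g\|\le1$, the variable $\pair g{S^\sigma}-g_0\cdot x_J$ is a Rademacher sum with $q^2$ coefficients of size at most $2r$. Their squares sum to at most $4/9$. So Assumption~\ref{ass:U} holds with one $\Phi$ for all $q$ and $\sigma$.

Fix $\sigma$ and $\sigma'$, and let $t$ be the peak of $T_k$. The function
\[
\varphi(x)=\sum_j(\sigma'_{jk}-\sigma_{jk})(r-|x-x_j|)_+
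\]
is $1$-Lipschitz, because the centres are at least $3r$ apart. It satisfies
\[
\E\varphi(S^\sigma_t)-\E\varphi(S^{\sigma'}_t)=rq^{-d}\sum_j(\sigma_{jk}-\sigma'_{jk})^2 .
\]
By the Gilbert--Varshamov bound, there are at least $\exp(q^{d+2}/8)$ arrays any two of which differ in at least a quarter of their entries. For two such arrays, some $k$ makes the right side at least $r/4>2\eps$. This proves (b). \qed

\subsection{Complexity with Feedback - Proof of Theorem~\ref{thm:exp}}
(a) Apply Theorem~\ref{thm:main}(c) with $\omega(r)=r^\beta$ and $n$ of order $\eps^{-1/\beta}$. The H\"older ball satisfies $\log\mathfrak N(K,s)\le Cs^{-1/\beta}$ \cite{KT}. Proposition~\ref{prop:cost}(ii) then gives size at most $\exp(Cn^{1/\beta})$, with $O(\log n)$ bits per weight.

(b) Choose $a$ such that $1/(2a)$ is an integer and $21\eps\le a^\beta\le42\eps$. Put $q=\lfloor(4a)^{-1/\beta}/4\rfloor$, and split $[0,\frac12]$ into $q$ equal intervals. For $z\in\{0,1\}^q$, let $y^z$ be a symmetric tent of height $2az_l$ on the $l$-th interval, and let
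\[
y^z_t=\frac{a^\beta}{16}\Big(1-\cos\frac{2\pi(t-\frac12)}a\Big)\qquad\text{for }t\ge\tfrac12 .
\]
The $\beta$-H\"older constant is at most $2a(4q)^\beta\le\frac12$ on the first half of $[0,1]$, and at most $\pi/8$ on the second. Thus $y^z\in K$. Distinct paths $y^z$ are $2a$ apart in $\|\cdot\|_{1/2}$.

For each function $\sigma:\{0,1\}^q\to\{0,1\}$, define
\[
b^\sigma(t,y)=\sin\Big(\frac{2\pi(t-\frac12)_+}a\Big)\,\max_z\ \sigma(z)\big(a-\|y-y^z\|_{1/2}\big)_+ .
\]
This functional is non-anticipative, bounded by $a$, $1$-Lipschitz in $y$ and $2\pi$-Lipschitz in $t$. Let $Y$ be a standard Brownian motion and let $dX=b^\sigma(t,Y)\,dY$, with an independent $X_0\sim\cN(0,1)$. Assumption~\ref{ass:coef} holds with an absolute $L$. The filter is $\cN(m_t,1)$ with $m_t=\int_0^tb^\sigma dy$, and
\[
m_1(y^z)=a\,\sigma(z)\cdot\frac{a^\beta}{16}\cdot\frac{2\pi}a\int_{1/2}^1\sin^2\frac{2\pi(t-\frac12)}a\,dt=\frac{\pi a^\beta}{32}\,\sigma(z).
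\]
The distance $\cW_1$ dominates the difference of the means, and $\pi a^\beta/32>2\eps$. So the $2^{2^q}$ filters are pairwise more than $2\eps$ apart. The class therefore requires $2^q\ge\exp(c\,\eps^{-1/\beta^2})$ bits. \qed

\appendix
\section{Supplementary Material}

The following facts about ReLU networks are standard.

\begin{lemma}[ReLU Arithmetic]\label{lem:arith}
Let $0<\zeta<1/2$.
\begin{enumerate}[label=(\roman*)]
\item A fixed polynomial can be approximated to within $\zeta$, on inputs bounded by $1/\zeta$, by a ReLU MLP of bounded width and depth $O(\log(1/\zeta))$ whose weights have $O(\log(1/\zeta))$ bits.
\item The function $e^x$ on $(-\infty,\log(1/\zeta)]$, and the functions $\log x$ and $1/x$ on $[\zeta,1/\zeta]$, can be approximated to within $\zeta$ by ReLU MLPs whose size and bits per weight are polynomial in $\log(1/\zeta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
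(i) Yarotsky \cite[Propositions~2 and~3]{Yarotsky} approximates $x^2$ on $[0,1]$ to within $4^{-k}$ by a network of bounded width and depth $O(k)$, with dyadic weights of $O(k)$ bits. Rescaling by powers of two and polarization give products, and a fixed polynomial needs boundedly many of them.

(ii) For the exponential, clip the input from below at about $\log\zeta-2$ and use a Taylor polynomial of degree $O(\log(1/\zeta))$. For the logarithm on $[2^{-J},2^J]$, write
\[
\log x=-J\log2+\sum_{j=-J}^{J-1}\log\big(\min\{2,\max\{1,2^{-j}x\}\}\big),
\]
and use the Taylor polynomial of $\log$ at $3/2$, which converges geometrically on $[1,2]$. Evaluate these polynomials by Horner's rule, with products and coefficients accurate to $\exp(-C\log^2(1/\zeta))$. Finally, write $1/x=e^{-\log x}$ and apply the two constructions with a power of $\zeta$ in place of $\zeta$.
\end{proof}

\begin{thebibliography}{99}\small
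\bibitem{Akman} K.~Akman, J.~Feldman Starosta, N.~Saldi, S.~Y\"uksel. When can optimally trained transformers achieve near-lossless token prediction for non-Markovian data? arXiv:2610.41038.
\bibitem{ArakiYamagami} H.~Araki, S.~Yamagami. An inequality for Hilbert--Schmidt norm. \emph{Comm. Math. Phys.} 81 (1981).
\bibitem{Bagmark} K.~B{\aa}gmark, A.~Andersson, S.~Larsson. Nonlinear filtering based on density approximation and deep BSDE prediction. arXiv:2508.10630.
\bibitem{BishopBonilla} A.~N.~Bishop, E.~V.~Bonilla. Recurrent neural networks and universal approximation of Bayesian filters. \emph{AISTATS}, 2023.
\bibitem{ChenLiu} R.~Chen, J.~S.~Liu. Mixture Kalman filters. \emph{J. R. Stat. Soc. B} 62 (2000).
\bibitem{Clark} J.~M.~C.~Clark. The design of robust approximations to the stochastic differential equations of nonlinear filtering. In \emph{Communication Systems and Random Process Theory}, 1978.
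\bibitem{ClarkCrisan} J.~M.~C.~Clark, D.~Crisan. On a robust version of the integral representation formula of nonlinear filtering. \emph{Probab. Theory Related Fields} 133 (2005).
\bibitem{CDFO} D.~Crisan, J.~Diehl, P.~K.~Friz, H.~Oberhauser. Robust filtering: correlated noise and multidimensional observation. \emph{Ann. Appl. Probab.} 23 (2013).
\bibitem{CLO} D.~Crisan, A.~Lobbe, S.~Ortiz-Latorre. Pathwise approximations for the solution of the non-linear filtering problem. arXiv:2101.03957.
\bibitem{DSS} S.~Dereich, M.~Scheutzow, R.~Schottstedt. Constructive quantization: approximation by empirical measures. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 49 (2013).
\bibitem{Giles} M.~B.~Giles. Multilevel Monte Carlo path simulation. \emph{Oper. Res.} 56 (2008).
\bibitem{GoelBartlett} G.~Goel, P.~Bartlett. Can a transformer represent a Kalman filter? \emph{L4DC}, 2024.
\bibitem{GHJW} P.~Grohs, F.~Hornung, A.~Jentzen, P.~von Wurstemberger. A proof that artificial neural networks overcome the curse of dimensionality in the numerical approximation of Black--Scholes partial differential equations. \emph{Mem. Amer. Math. Soc.} 284 (2023).
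\bibitem{Hara} S.~Hara. Filtering problems for conditionally linear systems with non-Gaussian initial conditions. \emph{Publ. RIMS} 29 (1993), 857--868.
\bibitem{HaussmannPardoux} U.~G.~Haussmann, E.~Pardoux. A conditionally almost linear filtering problem with non-Gaussian initial condition. \emph{Stochastics} 23 (1988), 241--275.
\bibitem{HSZ} L.~Herrmann, C.~Schwab, J.~Zech. Deep neural network expression of posterior expectations in Bayesian PDE inversion. \emph{Inverse Problems} 36 (2020), 125011.
\bibitem{HKLY} B.~Horvath, A.~Kratsios, Y.~Limmer, X.~Yang. Transformers can solve non-linear and non-Markovian filtering problems in continuous time for conditionally Gaussian signals. arXiv:2310.19603.
\bibitem{Ionides} E.~L.~Ionides. Truncated importance sampling. \emph{J. Comput. Graph. Statist.} 17 (2008).
\bibitem{KS} G.~Kallianpur, C.~Striebel. Estimation of stochastic systems: arbitrary system process with additive white noise observation errors. \emph{Ann. Math. Statist.} 39 (1968).
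\bibitem{KT} A.~N.~Kolmogorov, V.~M.~Tikhomirov. $\eps$-entropy and $\eps$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14 (1959).
\bibitem{LanthalerStuart} S.~Lanthaler, A.~M.~Stuart. The parametric complexity of operator learning. arXiv:2306.15924.
\bibitem{LS} R.~S.~Liptser, A.~N.~Shiryaev. \emph{Statistics of Random Processes I, II}, 2nd ed. Springer, 2001.
\bibitem{NeufeldSchmocker} A.~Neufeld, P.~Schmocker. Solving stochastic partial differential equations using neural networks in the Wiener chaos expansion. arXiv:2411.03384.
\bibitem{Ovchinnikov} S.~Ovchinnikov. Max-min representation of piecewise linear functions. \emph{Beitr\"age Algebra Geom.} 43 (2002).
\bibitem{Tsimpos} P.~Tsimpos, E.~Calvello, A.~Belhadji, N.~H.~Nelsen. One operator for many densities: amortized approximation of conditioning by neural operators. arXiv:2605.06873.
\bibitem{Vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
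\bibitem{Yarotsky} D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks} 94 (2017).
\end{thebibliography}

\end{document}
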